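# An elementary proof of strong duality for a class of extremum problems from agency theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex cost minimization problem with a lower bound and finitely many linear inequality and equality constraints is studied in an Orlicz space. Budde & Gaffke (1999) showed that its value equals that of a finite dimensional dual problem and is attained when finite. They assumed that the conjugate Young's function satisfies the $\Delta_2$-condition and that the constraint functions lie in the conjugate space. We give a short, self-contained proof under the same assumptions. Cutting the unknown function into layers makes the problem linear, and the linear problem is solved by one induction on the dimension. No separation theorem, description of a dual space, or compactness argument in a function space is used.

**Key words:** Strong duality, moment constraints, Neyman–Pearson lemma, Orlicz spaces, principal-agent problem

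## 1. Introduction

Fix a probability space $(M,\mathscr B,P)$ and a Young's function $\Phi$ with conjugate $\Psi$ (see Section 2 for definitions). Put $\bar u=\sup\{u\ge0:\Phi(u)<\infty\}$ and let $0\le b<\bar u$. Given functions $g_i,h_j\in L_\Psi(P)$ and real numbers $\alpha_i,\beta_j$, the task is to

$$\text{minimize}\quad \mathrm E_P(\Phi\circ f) \tag{1.1a}$$

among all $f\in L_\Phi(P)$ with

$$f\ge b, \tag{1.1b}$$

$$\mathrm E_P(fg_i)\ge\alpha_i,\quad i=1,\dots,m, \tag{1.1c}$$

$$\mathrm E_P(fh_j)=\beta_j,\quad j=1,\dots,n. \tag{1.1d}$$

In a model of moral hazard, $f(x)$ is the utility granted to the agent after signal $x$, and $\Phi(f(x))$ is its cost to the principal. The constraints express limited liability, participation, and the first order conditions for the desired action.

Budde & Gaffke (1999), Theorem 3.2, proved that if $\Psi$ satisfies the $\Delta_2$-condition, then (1.1a)–(1.1d) has the same value as its Lagrangian dual, and has an optimal solution when this value is finite. From this they obtained an extension of the ranking of information systems in Kim (1995). Their theorem requires no constraint qualification, and $\Phi$ need not be finite, differentiable, or strictly convex. Their proof applies the Fenchel Duality Theorem in $L_\Psi(P)$, invokes the representation of the continuous linear functionals on that space, and computes the conjugate of an integral functional by approximation with step functions.

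The result can also be approached through the general theory of convex integral functionals (cf. Rockafellar (1971), Borwein & Lewis (1991), Léonard (2008)). The shortest such route known to us treats the optimal value as a function of the $\alpha_i$ and $\beta_j$. One computes its conjugate by interchanging infimum and expectation, proves lower semicontinuity and attainment, and applies the biconjugation theorem. The middle step needs weak compactness, or a substitute such as Lemma A1.1 of Delbaen & Schachermayer (1994), followed by a passage to the limit in the cost and the constraints. More explicit constructions are available under further assumptions. Jewitt, Kadan & Swinkels (2008) treat the standard agency model, and Csiszár & Matúš (2012) treat strictly convex integrands by passing to faces of a moment cone.

Our proof constructs an optimal solution directly. Think of utility as bought in layers, the layer at height $s$ having the price $\Phi'(s)$. If $\tau(x,s)\in[0,1]$ is the fraction of this layer bought after signal $x$, then both cost and constraints are linear in $\tau$, as in the Neyman–Pearson theory of tests. Section 2 provides the two formulas needed for this translation. In Section 3 the linear problem is solved, and in Section 4 the duality theorem is read off.

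The ingredients have classical sources. Lemma 2.1(b) is a form of the inequality of Steffensen (1918). Writing a convex function as a mixture of positive parts, as in Lemma 2.1(a), is a familiar link between convex functionals and tests (cf. Liese & Vajda (2006)). For integrable data and equality constraints, Lemma 3.1 amounts to the known closedness of the set of moment vectors of tests. The idea of descending in dimension at a boundary point comes from Dantzig & Wald (1951), Blackwell (1951), and Olech (1966); see Olech (1968) for unbounded measures. Our limit step is a directional derivative, as in the inductive proof of the max formula in Borwein & Lewis (2000), Section 3.1. What we add is the reduction of the duality theorem to a version of this descent for open cones and non-integrable data, together with a short proof of that version.

## 2. Preliminaries: Young's functions

A *Young's function* is a convex function $\Phi:[0,\infty)\to[0,\infty]$ with $\Phi(0)=0$ which is not identically $0$ or identically $\infty$ on $(0,\infty)$, and which is left continuous at $\bar u$ if $\bar u<\infty$. It is nondecreasing and tends to infinity, so we set $\Phi(\infty)=\infty$. Its conjugate is

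$$\Psi(v)=\sup_{u\ge0}\,(uv-\Phi(u)),\quad v\ge0.$$

The vector space $L_\Phi(P)$ consists of the measurable $f:M\to\mathbb R$ with $\mathrm E_P(\Phi\circ(r|f|))<\infty$ for some $r>0$, and $L_\Psi(P)$ is defined likewise. Since $uv\le\Phi(u)+\Psi(v)$, the product of $f\in L_\Phi(P)$ and $g\in L_\Psi(P)$ is integrable. Taking $f=1$ shows that $g$ is integrable.

To account for the lower bound (1.1b), put

$$\Psi_b(v)=\sup_{u\ge b}\,(uv-\Phi(u)),\quad v\in\mathbb R, \tag{2.1}$$

so that $bv-\Phi(b)\le\Psi_b(v)\le\Psi(|v|)$.

The *$\Delta_2$-condition* means that $\Psi$ is finite and that $\Psi(2v)\le k_0\Psi(v)$ for all $v\ge r_0$, with positive constants $k_0,r_0$. It gives $\Psi(2v)\le k_0\Psi(v)+\Psi(2r_0)$ for all $v\ge0$, and by iteration $\mathrm E_P(\Psi\circ|g|)<\infty$ for each $g\in L_\Psi(P)$. Thus, under the $\Delta_2$-condition,

$$\Psi_b\circ g\ \text{ is integrable for every } g\in L_\Psi(P). \tag{2.2}$$

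Let $J=[b,\bar u)$, and let $\varphi$ be the right derivative of $\Phi$ on $J$. It is finite, nonnegative, and nondecreasing, and

$$\Phi(u)=\Phi(b)+\int_b^u\varphi(s)\,\mathrm ds,\quad b\le u\le\bar u, \tag{2.3}$$

where the case $u=\bar u$ follows by letting $u\uparrow\bar u$. We write $a^+=\max\{a,0\}$.

**Lemma 2.1.** (a) *For every $v\in\mathbb R$,*

$$\Psi_b(v)=bv-\Phi(b)+\int_J(v-\varphi(s))^+\,\mathrm ds.$$

(b) *For every measurable $\tau:J\to[0,1]$,*

$$\Phi\Big(b+\int_J\tau(s)\,\mathrm ds\Big)\le\Phi(b)+\int_J\tau(s)\varphi(s)\,\mathrm ds.$$

*Proof.* (a) By left continuity, the supremum in (2.1) may be taken over $u\in J$. For such $u$, (2.3) gives

$$uv-\Phi(u)=bv-\Phi(b)+\int_b^u(v-\varphi(s))\,\mathrm ds.$$

The integrand is nonincreasing, so the supremum of these integrals is the integral of its positive part over $J$.

(b) Put $u=b+\int_J\tau(s)\,\mathrm ds$ and $T(s)=b+\int_b^s\tau(t)\,\mathrm dt$. Since $T(s)\le s$, the substitution $t=T(s)$ yields

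$$\Phi(u)-\Phi(b)=\int_b^u\varphi(t)\,\mathrm dt=\int_J\varphi(T(s))\,\tau(s)\,\mathrm ds\le\int_J\varphi(s)\,\tau(s)\,\mathrm ds.\qquad\square$$

## 3. An existence result for tests

Let $(\Omega,\mathscr A,\nu)$ be any measure space. A *test* is a measurable function $\tau:\Omega\to[0,1]$. By a *convex cone* we mean a set closed under addition and under multiplication by positive scalars; it need not contain the origin.

**Lemma 3.1.** *Let $\Theta$ be a nonempty open convex cone in a finite dimensional Euclidean space $V$, let $y\in V$, and let $Z:\Omega\to V$ be measurable. Put $p(z)=\int(z\cdot Z)^+\,\mathrm d\nu$ for $z\in V$, and assume that*

$$z\cdot y\le p(z)<\infty\quad\text{for all } z\in\Theta. \tag{3.1}$$

*Then there is a test $\tau$ such that $\tau Z$ is integrable and*

$$z\cdot y\le z\cdot\int\tau Z\,\mathrm d\nu\quad\text{for all } z\in\Theta. \tag{3.2}$$

*Proof.* We use induction on $\dim V$. If $z\cdot y\le0$ for all $z\in\Theta$, in particular if $V=\{0\}$, take $\tau=0$. Otherwise let

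$$\rho=\inf\{p(z)/(z\cdot y): z\in\Theta,\ z\cdot y>0\}\in[1,\infty).$$

Condition (3.1) holds also for $\rho y$, and if a test $\tau$ serves for $\rho y$, then $\tau/\rho$ serves for $y$. So we may assume $\rho=1$. Choose unit vectors $z_k\in\Theta$ with $p(z_k)/(z_k\cdot y)\to1$, and pass to a subsequence converging to a unit vector $w$. By Fatou's lemma,

$$p(w)\le\lim_k p(z_k)=w\cdot y. \tag{3.3}$$

Put $A=\{w\cdot Z>0\}$ and $B=\{w\cdot Z=0\}$.

Let $z\in\Theta$ and $r>0$. Then $z+rw\in\Theta$, because it is the sum of $z+r(w-z_k)$ and $rz_k$, both of which lie in $\Theta$ for large $k$. Hence (3.1) and (3.3) give

$$z\cdot y\le p(z+rw)-r\,p(w)=\int\big[(z\cdot Z+r\,w\cdot Z)^+-r\,(w\cdot Z)^+\big]\,\mathrm d\nu.$$

The integrand is at most the integrable function $(z\cdot Z)^+$. As $r\uparrow\infty$, it decreases to $z\cdot Z$ on $A$, stays equal to $(z\cdot Z)^+$ on $B$, and decreases to $0$ elsewhere. By monotone convergence,

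$$z\cdot y\le\int_A z\cdot Z\,\mathrm d\nu+\int_B(z\cdot Z)^+\,\mathrm d\nu.$$

In particular the first integral is not $-\infty$, so $z\cdot Z$ is integrable over $A$. Since $\Theta$ spans $V$, so is $Z$. With $y'=y-\int_AZ\,\mathrm d\nu$ we obtain

$$z\cdot y'\le\int_B(z\cdot Z)^+\,\mathrm d\nu<\infty\quad\text{for all } z\in\Theta. \tag{3.4}$$

Replacing $z$ by $z+rw$ does not change the integral in (3.4), so letting $r\to\infty$ shows that $w\cdot y'\le0$. On the other hand, $w\cdot y'=w\cdot y-p(w)\ge0$ by (3.3). Thus $y'$ lies in the hyperplane $w^\perp$, as do the values of $Z$ on $B$.

Consequently, (3.4) involves $z$ only through its orthogonal projection onto $w^\perp$. These projections form a nonempty open convex cone in $w^\perp$. The induction hypothesis provides a test $\tau'$ on $B$ such that $\tau'Z$ is integrable over $B$ and

$$z\cdot y'\le z\cdot\int_B\tau'Z\,\mathrm d\nu\quad\text{for all } z\in\Theta.$$

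The test equal to $1$ on $A$, to $\tau'$ on $B$, and to $0$ elsewhere has the required properties. $\square$

## 4. The duality result

Collect the data in vectors $G=(g_1,\dots,g_m)$, $H=(h_1,\dots,h_n)$, $\alpha=(\alpha_1,\dots,\alpha_m)$, and $\beta=(\beta_1,\dots,\beta_n)$. The dual problem of Budde & Gaffke (1999) is to

$$\text{maximize}\quad D(\lambda,\mu)=\lambda\cdot\alpha+\mu\cdot\beta-\mathrm E_P\big(\Psi_b\circ(\lambda\cdot G+\mu\cdot H)\big) \tag{4.1a}$$

$$\text{s.t.}\quad\lambda\in[0,\infty)^m,\quad\mu\in\mathbb R^n. \tag{4.1b}$$

Let $\delta^*$ be its supremum. Let $\phi^*$ be the infimum in (1.1a)–(1.1d), with $\phi^*=\infty$ if no $f$ is feasible. Weak duality follows in the usual way.

**Lemma 4.1.** *If all $g_i$ and $h_j$ belong to $L_\Psi(P)$, then $\phi^*\ge\delta^*$.*

*Proof.* Let $f$ and $(\lambda,\mu)$ be feasible, and put $d=\lambda\cdot G+\mu\cdot H$. By (2.1) and (1.1b), $\Phi\circ f\ge fd-\Psi_b\circ d$. By (1.1c) and (1.1d), $\mathrm E_P(fd)\ge\lambda\cdot\alpha+\mu\cdot\beta$. Hence $\mathrm E_P(\Phi\circ f)\ge D(\lambda,\mu)$. $\square$

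We come to strong duality, which is Theorem 3.2 of Budde & Gaffke (1999).

**Theorem 4.2.** *Let $\Psi$ satisfy the $\Delta_2$-condition, and let all $g_i$ and $h_j$ belong to $L_\Psi(P)$. Then $\phi^*=\delta^*$, and the infimum in* (1.1a)–(1.1d) *is attained whenever it is finite.*

*Proof.* We have $\delta^*\ge D(0,0)=\Phi(b)$. In view of Lemma 4.1, we may assume that $\delta^*$ is finite, and it suffices to find a feasible $f^*$ with $\mathrm E_P(\Phi\circ f^*)\le\delta^*$.

Let $\nu$ be the product of $P$ and Lebesgue measure on $\Omega=M\times J$. In $V=\mathbb R^{m+n+1}$ put

$$\begin{aligned}
\Theta&=(0,\infty)^m\times\mathbb R^n\times(0,\infty),\\
Z(x,s)&=\big(G(x),\ H(x),\ -\varphi(s)\big),\\
y&=\big(\alpha-b\,\mathrm E_P(G),\ \ \beta-b\,\mathrm E_P(H),\ \ \Phi(b)-\delta^*\big).
\end{aligned}$$

For $z=(\lambda,\mu,1)\in\Theta$ and $d=\lambda\cdot G+\mu\cdot H$, Lemma 2.1(a) and Fubini's theorem give

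$$p(z)=\mathrm E_P(\Psi_b\circ d)-b\,\mathrm E_P(d)+\Phi(b)=z\cdot y+\delta^*-D(\lambda,\mu).$$

This is finite by (2.2), and it is at least $z\cdot y$ by the definition of $\delta^*$. By positive homogeneity, (3.1) holds on all of $\Theta$.

Let $\tau$ be a test as in Lemma 3.1. Inequality (3.2) extends by continuity to the closure of $\Theta$. Applied to the signed coordinate vectors in that closure, it says

$$\int\tau g_i\,\mathrm d\nu\ge\alpha_i-b\,\mathrm E_P(g_i),\qquad\int\tau h_j\,\mathrm d\nu=\beta_j-b\,\mathrm E_P(h_j), \tag{4.2a}$$

$$\int\tau\varphi\,\mathrm d\nu\le\delta^*-\Phi(b). \tag{4.2b}$$

Now add up the layers, and define the measurable function

$$f^*(x)=b+\int_J\tau(x,s)\,\mathrm ds,\quad x\in M. \tag{4.3}$$

Lemma 2.1(b) and (4.2b) give $\mathrm E_P(\Phi\circ f^*)\le\delta^*$. In particular, $f^*$ is finite outside a null set, on which we redefine it to be $b$. Then $f^*\in L_\Phi(P)$ and $f^*\ge b$. By Fubini's theorem, (4.2a) is exactly (1.1c) and (1.1d) for $f^*$. $\square$

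*Remark 1.* The $\Delta_2$-condition was used only to make $D$ finite. Theorem 4.2 therefore holds for any Young's function, provided that all $g_i,h_j$ belong to $L_\Psi(P)$ and $D$ is finite on the set (4.1b).

*Remark 2.* When $\delta^*$ is finite, the proof describes an optimal solution by finitely many parameters. Unwinding the induction gives orthonormal vectors $w_1,\dots,w_q\in\mathbb R^{m+n+1}$, possibly none, and numbers $1\ge c_1\ge\dots\ge c_q>0$. The test in (4.3) equals $c_k$ on the set

$$\{w_1\cdot Z=\dots=w_{k-1}\cdot Z=0,\ \ w_k\cdot Z>0\},\quad k=1,\dots,q,$$

and vanishes elsewhere.

This description is available even when the dual problem has no optimal solution, which can happen. For example, let $P$ be uniform on $(-1,1)$, and take $\Phi(u)=u^2$, $b=0$, $m=n=1$, $g_1=1$, $\alpha_1=1$, $h_1(x)=x^+$, and $\beta_1=0$. Every feasible $f$ vanishes almost surely on $(0,1)$, so the optimal one equals $2$ on $(-1,0]$, and $\phi^*=2$. However, for all $\lambda\ge0$ and $\mu\in\mathbb R$,

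$$D(\lambda,\mu)=2-\frac{(\lambda-4)^2}{8}-\frac18\int_0^1\big((\lambda+\mu x)^+\big)^2\,\mathrm dx<2.$$

## 5. Conclusions

In terms of layers, the bound $D\le\delta^*$ is the hypothesis of Lemma 3.1, and the conclusion of that lemma is a feasible contract of cost at most $\delta^*$. Equality of the two values and existence of an optimal contract thus come from one construction, which takes at most $m+n+1$ steps. Beyond calculus in one variable, it needs the theorems of Fatou and Fubini, monotone convergence, and compactness of the Euclidean unit sphere. Kinks and linear pieces of $\Phi$, an upper bound on payments, and the absence of Lagrange multipliers require no separate cases. Since the theorem is obtained in full, the applications that Budde & Gaffke (1999) make to the comparison of information systems can rest on this proof without change.
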